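# Exact Dictionary Learning Using a Semidefinite Lift of Rank-One Atomic Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-one atomic decomposition (ROAD) learns a dictionary by writing the data as a sum of column-sparse rank-one matrices. Replacing its rank constraints by a norm penalty is known to admit trivial solutions. We show that, once its objective is regularized, ROAD nevertheless has an exact convex relaxation of polynomial size. The relaxation is one semidefinite program in the fourth moments of the atoms. It needs no initialization and no bound on the dictionary size.

Consider a random dictionary with $K=O(M)$ atoms in $\mathbb R^M$ and random coefficients with $S$ non-zeros per sample on average. The program recovers the dictionary and the coefficients exactly for $S$ up to $M/\mathrm{polylog}\,M$, from $KS\,\mathrm{polylog}\,M$ samples. This sample size is optimal for the formulation up to logarithmic factors. With $K^2$ samples there is no parameter to tune. A fixed higher level of the same relaxation is exact for any polynomial overcompleteness and any sparsity $M^{1-\gamma}$.

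## I. Introduction

Sparse models describe a signal by a few atoms of a dictionary, and useful dictionaries can be learned from the data [1]. The learning problem is bilinear. Methods such as MOD [2] and K-SVD [3] treat it by alternating between its two factors. Cheng and Dai [4] instead merge each atom with its row of coefficients into one rank-one matrix. Their formulation, ROAD, recovers overcomplete dictionaries in experiments without a visible error floor, but comes with no recovery guarantee.

For sparse coding and for low-rank recovery, the central guarantee is that one tractable convex program returns the ground truth. Cheng and Dai asked whether ROAD can be convexified too. They proved that every norm relaxation has trivial minimizers, and concluded that the non-convex constraint is necessary. Earlier, Bach, Mairal and Ponce [5] obtained a convex problem by leaving the number of atoms unbounded. No polynomial-time algorithm is known for their norm, and their tractable lower bound came without a recovery guarantee. Hazan and Ma [6] relaxed a related norm in order to encode data, without identifying a dictionary.

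The known recovery guarantees take other routes. The $\ell_1$ criterion is locally correct [7], [8]. Square dictionaries can be recovered by a sequence of linear programs at sparsity of order $\sqrt M$ [9], and by non-convex optimization at linear sparsity [10]. For overcomplete dictionaries, clustering followed by local refinement reaches sparsity about $\sqrt M$ [11], [12]. Sum-of-squares methods go further by decomposing an empirical moment tensor, and return approximate atoms [13], [14]. Novikov and White [15] reach sparsity $M/\mathrm{polylog}\,M$ with a multi-stage spectral method. In that regime their guarantee uses about $M^4$ samples, and it assumes non-zero coefficients bounded away from zero. A recent single-atom iteration [16] is analyzed for orthonormal atoms.

To our knowledge, however, no single convex program of polynomial size was known to recover an overcomplete dictionary exactly. This paper gives one. The main contributions are the following.

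- We construct a hierarchy of semidefinite relaxations of a regularized ROAD problem, called lifted ROAD.
- The first level is exact for $K=O(M)$ at almost linear sparsity, from $KS$ samples up to logarithmic factors (Theorem 3). It also certifies that the true decomposition is globally optimal among decompositions with any number of atoms.
- The sample size cannot be improved beyond logarithmic factors, at any level or any value of the regularization parameter (Proposition 2).
- For all fixed $\kappa$ and $\gamma>0$, a fixed level is exact when $K\le M^\kappa$ and $S\le M^{1-\gamma}$ (Theorem 4).

Section II gives the background and the data model. Section III derives the relaxation. Section IV states and proves the recovery theorems, and Section V concludes.

### A. Notation

The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The columns of $D$, $X$, $Y$, $\Lambda$ are $d_k$, $x_n$, $y_n$, $\lambda_n$. The support of $x_n$ is $\Omega_n$. The matrix $B_\Omega$ is $B$ with the columns outside $\Omega$ set to zero, and $B^+$ is the pseudo-inverse. The variable $u$ ranges over the unit sphere of $\mathbb R^M$, and $c_k=\langle d_k,u\rangle$. The matrix $G_j$ has entries $\langle d_k,d_l\rangle^j$. By the Schur product theorem, $\|G_j\|\le\|D\|^2$.

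## II. Background

For noise-free data $Y\in\mathbb R^{M\times N}$, ROAD [4] is
$$\min\sum_{k=1}^K\|Z_k\|_{2,1}\quad\text{s.t.}\quad \sum_kZ_k=Y,\quad \operatorname{rank}Z_k\le1,$$
where $\|Z\|_{2,1}=\sum_n\|Z_{:,n}\|$. If the rank constraints are dropped and $\|\cdot\|_{2,1}$ is replaced by any norm, the triangle inequality makes $Z_k=Y/K$ optimal [4, Proposition 1].

### A. Polynomials on the Sphere

Let $\mathcal P_j$ be the space of forms of degree $2j$, viewed as functions on the sphere. Multiplication by $\|u\|^2$ gives $\mathcal P_j\subset\mathcal P_{j+1}$. We write $f\preceq f'$ in $\mathcal P_j$ if $f'-f$ is a sum of squares of forms of degree $j$. A linear functional on $\mathcal P_j$ is *positive* if it is non-negative on such squares. This is a semidefinite constraint [17]. Evaluation at a point $e$ is a positive functional, denoted $\mathrm{ev}_e$.

We call $f$ *singular at $d$* if its value and its tangential gradient vanish at $d$.

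The *Gram norm* $\|f\|_{\rm gr}$ is the least operator norm of a matrix $\mathcal M$ with $f=\langle u^{\otimes j},\mathcal Mu^{\otimes j}\rangle$. It is submultiplicative and does not increase with $j$. It is at most the Frobenius norm of any coefficient tensor of $f$, and $\pm f\preceq\|f\|_{\rm gr}$.

For a family of symmetric matrices put $\|A\|_{\rm st}^2=\max_{\|H\|_F=1}\sum_n\langle A_n,H\rangle^2$. The form $f=\sum_n(u^TA_nu)(u^TA'_nu)$ satisfies
$$\|f\|_{\rm gr}\le\|A\|_{\rm st}\|A'\|_{\rm st},\tag{1}$$
$$\|f\|_{\rm gr}\le\max_n\|A_n\|\,\Big\|\sum_n\Xi_n\Big\|\qquad\text{if }\pm A_n'\preceq\Xi_n .\tag{2}$$
For (1), use the Gram matrix $\sum_n\mathrm{vec}(A_n)\mathrm{vec}(A_n')^T$. For (2), use $\sum_nA_n\otimes A_n'$ together with $\pm A_n\otimes A_n'\preceq\|A_n\|I\otimes\Xi_n$. Switching between such Gram matrices is a standard device in sum-of-squares proofs; see, e.g., [18].

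### B. Data Model

Let $Y=DX$, where $D\in\mathbb R^{M\times K}$ has unit columns and $M\le K\le N$. The entries of $X$ are independent. Each is zero with probability $1-\theta$, and is otherwise a copy of a symmetric, almost surely non-zero variable $g$ with $\mathbb Eg^2=1$. Put $S=\theta K$ and assume $S\ge1$. The number $L\ge2$ is any number such that
$$\log N\le L,\quad \max_{k\ne l}|\langle d_k,d_l\rangle|\le\frac L{\sqrt M},\quad\|D\|^2\le\frac{LK}M,\quad\mathbb P(|g|>t)\le2e^{-t/L}.\tag{3}$$
This covers the Bernoulli–Gaussian model tested in [4].

We use the following two results, in which $C_0$ is an absolute constant.

**Matrix Bernstein inequality** [19]. Let $Q$ be a sum of independent positive semidefinite matrices of norm at most $R$ and dimension at most $3N^2$. With probability at least $1-N^{-10}$,
$$\|Q-\mathbb EQ\|\le C_0\log N\,\big(\sqrt{R\|\mathbb EQ\|}+R\big).\tag{4}$$

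**Random principal submatrices** [20]. Let $H$ be a symmetric $K\times K$ matrix with zero diagonal. Let $\Omega$ contain each index independently with probability $\theta$. For $p\ge\max(2,2\log K)$,
$$(\mathbb E\|H_{\Omega,\Omega}\|^p)^{1/p}\le C_0\Big(p\max_{k,l}|H_{kl}|+\sqrt{p\theta}\max_k\|H_{:,k}\|+\theta\|H\|\Big).\tag{5}$$

## III. Dictionary Learning via Lifted ROAD

For $\mu>0$ define
$$f_\mu(Z)=\min_{\eta\in\mathbb R_+^N}\ \frac12\sum_n\Big(\frac{\|Z_{:,n}\|^2}{\eta_n}+\eta_n\Big)+\frac\mu2\|\eta\|,\tag{6}$$
with $0/0=0$. This is a norm of the variational type studied in [21]. It lies between $\|Z\|_{2,1}$ and $\|Z\|_{2,1}+\frac\mu2\|Z\|_F$. The last term of (6) rewards samples for sharing an atom, so, as in [5], the number of atoms can be left free. The *regularized ROAD* problem is
$$\inf_{J,\ Z_1,\dots,Z_J}\ \sum_{j=1}^Jf_\mu(Z_j)\quad\text{s.t.}\quad\sum_jZ_j=Y,\quad\operatorname{rank}Z_j\le1.\tag{7}$$

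*Lifted ROAD of level $r$* has as variables numbers $\alpha_n,\beta_n$, positive functionals $U_n$ on $\mathcal P_r$, and a positive functional $T$ on $\mathcal P_{2r}$:
$$\begin{aligned}\min\ &\frac12\sum_n\big(\alpha_n+U_n[1]\big)+\frac14\Big(\sum_n\beta_n+\mu^2T[1]\Big)\\ \text{s.t. }&\alpha_n-2\langle\lambda,y_n\rangle+U_n[\langle\lambda,u\rangle^2]\ge0&&\forall n,\ \forall\lambda\in\mathbb R^M,\\&\beta_n-2U_n[\phi]+T[\phi^2]\ge0&&\forall n,\ \forall\phi\in\mathcal P_r.\end{aligned}\tag{8}$$
For fixed $r$ this is a semidefinite program of polynomial size. At level one, $U_n$ is an $M\times M$ matrix and $T$ is a fully symmetric tensor of order four, flattened to an $M^2\times M^2$ matrix. Then $U_n[1]$ and $T[1]$ are traces, and the constraints read
$$\begin{bmatrix}\alpha_n&y_n^T\\y_n&U_n\end{bmatrix}\succeq0,\qquad\begin{bmatrix}\beta_n&\mathrm{vec}(U_n)^T\\\mathrm{vec}(U_n)&T\end{bmatrix}\succeq0 .$$

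**Proposition 1.** *Every feasible point of (7) has a lift that is feasible for (8) and has the same objective value.*

*Proof.* Write the non-zero terms as $Z_j=e_jz_j^T$ with $\|e_j\|=1$. Let $\eta_j$ attain (6), and put $\omega_j=\|\eta_j\|/\mu$. The lift is
$$U_n=\sum_j\eta_{jn}\mathrm{ev}_{e_j},\quad T=\sum_j\omega_j\mathrm{ev}_{e_j},\quad\alpha_n=\sum_j\frac{z_{jn}^2}{\eta_{jn}},\quad\beta_n=\sum_j\frac{\eta_{jn}^2}{\omega_j}.$$
The left side of each constraint is a sum over $j$ of perfect squares. The objectives agree because $\|\eta_j\|^2/\omega_j+\mu^2\omega_j=2\mu\|\eta_j\|$. ∎

### A. Discussion: Why a Convex Program Can Succeed

A convex program in $(Z_1,\dots,Z_K)$ that treats the atoms alike cannot have a unique informative solution. Averaging any solution over all relabelings gives $Z_k=Y/K$. The variables of (8) are sums over atoms, so relabeling leaves them unchanged. The tensor $T=\sum_k\omega_kd_k^{\otimes4}$ still determines the atoms.

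### B. Discussion: How Many Samples Are Needed

**Proposition 2.** *Let $g$ be Gaussian and $N\le KS/1536$. With probability at least $1-13/N-K2^{-S^2/256}$, the true decomposition $Z_k=d_kX_{k,:}$ is not optimal for (7) for any $\mu$. Its lift is then not optimal for (8) at any level.*

*Proof.* By Chebyshev's inequality, $\sum_{k,n}|x_{kn}|\ge NS/2$ and $\sum_n\|y_n\|\le2N\sqrt S$ with probability at least $1-13/N$. Let $h$ be the largest number of non-zeros in a row of $X$. Since $6N\theta\le S^2/256$, Chernoff's bound gives $h<S^2/256$ with probability at least $1-K2^{-S^2/256}$.

A vector $\eta$ with at most $h$ non-zeros has $\|\eta\|\ge h^{-1/2}\|\eta\|_1$. So the true decomposition costs at least
$$\sqrt{1+\mu h^{-1/2}}\,\frac{NS}2\ge h^{-1/4}\sqrt{1+\mu}\,\frac{NS}2>2N\sqrt S\sqrt{1+\mu}.$$
Giving each sample its own atom costs $\sqrt{1+\mu}\sum_n\|y_n\|$, which is smaller. ∎

## IV. Exactness of Lifted ROAD

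### A. Main Results

**Definition 1.** Level $r$ is *exact* if the following three statements hold.

1. The lift of the true decomposition is optimal for (8).
2. Every optimal solution of (8) yields $D$ and $X$, up to the order and signs of the atoms, by the linear algebra of Section IV-F.
3. Every minimizer of (7) equals the true decomposition once terms with the same column space are merged.

Put $a=\mu/\sqrt{N\theta}$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. In the model of Section II-B, suppose that $K\le LM$, $G_2\succeq I/L$, $a\ge1$ and*
$$a\Big(\frac SM+\frac{KS}N\Big)\le L^{-C}.$$
*Then, with probability at least $1-N^{-5}$, level one is exact and has a unique optimal solution.*

**Theorem 4.** *For every $\kappa\ge1$ and $\gamma\in(0,1)$ there are $r$ and $C$ with the following property. In the model of Section II-B, suppose that*
$$K\le M^\kappa,\quad S\le M^{1-\gamma},\quad N\ge M^C,\quad L\le M^{1/C},\quad(S/M)^{1/10}\le a\le(S/M)^{1/20}.$$
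*Then level $r$ is exact with probability at least $1-N^{-5}$.*

**Corollary 5.** *Let the atoms be independent and uniform on the sphere, let $g$ be Gaussian, and let $N$ be at most polynomial in $M$. There is a constant $C'$ such that each statement below holds with probability tending to one as $M\to\infty$.*

1. *If $K=O(M)$, $S\le M/\log^{C'}M$ and $N\ge KS\log^{C'}M$, then level one is exact for $\mu=\sqrt{NS/K}$.*
2. *If moreover $N\ge K^2$, it is exact for $\mu=\sqrt N$, which depends on neither $K$ nor $S$.*
3. *If $K$, $S$, $N$ and $a$ are as in Theorem 4, then level $r(\kappa,\gamma)$ is exact.*

*Proof.* Standard bounds give coherence $O(\sqrt{\log K/M})$ and $\|D\|^2=O(K/M)$. So (3) holds with $L=O(\log M)$, and statement 3 follows.

Write $G_2=(1-\frac1M)I+\frac1M\mathbf 1\mathbf 1^T+W$. Here $W$ has zero diagonal and entries $\langle Q_k,Q_l\rangle$, where $Q_k=d_kd_k^T-I/M$. In $\mathbb E\operatorname{tr}W^4$, the closed walks with a repeated vertex contribute $O(K^3M^{-4})$. The covariance of $Q_k$ is $\frac2{M(M+2)}$ times a projector of rank at most $M^2$, so the other walks contribute $O(K^4M^{-6})$. For $K=O(M)$ it follows that $G_2\succeq I/2$ with probability tending to one.

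Statement 1 is Theorem 3 with $a=1$. In statement 2 we have $a=\theta^{-1/2}$, and the left side of the condition in Theorem 3 is $O(\sqrt{S/M})$. ∎

The proofs construct a dual polynomial that touches its bound exactly at the atoms. Certificates of this kind are known for the decomposition of a given tensor [22], [23]. Here no tensor is given, and the polynomial has to be assembled from the samples.

Throughout the proofs,
$$\varepsilon=\sqrt{S/M},\qquad\delta=\sqrt{S/M+KS/N},\qquad\bar a=\max(a,1).$$
We write $A\lesssim B$ for $A\le L^cB$. The exponent $c$ is absolute for Theorem 3 and depends only on $\kappa,\gamma$ for Theorem 4, as do exponents written $O(1)$. The constant $C$ is chosen last. Thus for Theorem 3, any quantity $\lesssim\delta$, $\lesssim a\delta^2$ or $\lesssim K^{-1/2}$ is as small as needed. For Theorem 4 the same holds for quantities $\lesssim\varepsilon^{1/10}$. We discard $O(N^2)$ events, each of probability at most $N^{-10}$.

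### B. Optimality Conditions

Let $\psi$ be the inverse of $w\mapsto w\sqrt{1+w}$ on $[0,\infty)$. For each non-zero row of $X$, choose $q_k>0$ such that $w_{kn}=\psi(q_k|x_{kn}|)$ satisfies $\sum_nw_{kn}^2=\mu^2$. Put
$$t_{kn}=\operatorname{sign}(x_{kn})\sqrt{1+w_{kn}},\qquad\eta_{kn}=w_{kn}/q_k,\qquad\omega_k=1/q_k,$$
with $\operatorname{sign}0=0$. Then $\eta_{kn}t_{kn}=x_{kn}$. This is the stationarity condition of (6), so $\eta$ and $\omega$ are the weights of the true lift.

Fix an integer $m$ for which $G_{2m}$ is invertible. For Theorem 3 we take $m=1$. Define
$$\xi_k=\sum_l(G_{2m}^{-1})_{kl}c_l^{2m},\qquad\Delta=1-\sum_{k,l}(G_{2m})_{kl}\xi_k\xi_l .$$
Then $\xi_k$ equals one at $d_k$ and zero at the other atoms. The form $\Delta$ is the squared distance from $u^{\otimes2m}$ to the span of the $d_k^{\otimes2m}$. In particular, it is a sum of squares and is singular at every atom.

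**Proposition 6.** *Suppose that $X$ has no zero row and that the atoms in each $\Omega_n$ are linearly independent. Let $r\ge m^2$. Suppose that $\lambda_n\in\mathbb R^M$ and $\phi_n\in\mathcal P_{m^2}$ satisfy:*

- **(C1)** *$\langle\lambda_n,d_k\rangle=t_{kn}$ for $k\in\Omega_n$;*
- **(C2)** *$\phi_n(d_k)=w_{kn}$ for all $k$;*
- **(C3)** *$\langle\lambda_n,u\rangle^2\preceq1+\phi_n$ in $\mathcal P_r$;*
- **(C4)** *$p:=\mu^2-\sum_n\phi_n^2\succeq\frac12\mu^2\Delta$ in $\mathcal P_{2r}$.*

*Suppose also:*

- **(R)** *every positive $T$ on $\mathcal P_{2r}$ with $T[\Delta]=0$ agrees on $\mathcal P_{m^2+1}$ with a linear combination of the $\mathrm{ev}_{d_k}$.*

*Then the true lift is optimal, and every optimal solution satisfies*
$$T=\sum_k\omega_k\mathrm{ev}_{d_k}\ \text{ on }\mathcal P_{m^2+1},\qquad U_n[uu^T]=\sum_k\eta_{kn}d_kd_k^T.\tag{9}$$
*If $r=m=1$, the optimal solution is unique.*

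*Proof.* Apply the constraints of (8) at $\lambda_n$ and $\phi_n$. The objective is then at least
$$\langle\Lambda,Y\rangle+\frac12\sum_nU_n[1+\phi_n-\langle\lambda_n,u\rangle^2]+\frac14T[p]\ \ge\ \langle\Lambda,Y\rangle .$$
By (C1), $\langle\Lambda,Y\rangle=\sum_{k,n}\eta_{kn}(1+w_{kn})$, which is the value of the true lift.

At an optimal solution all these inequalities are tight. Hence $T[\Delta]=0$, and (R) gives $T=\sum_k\omega_k'\mathrm{ev}_{d_k}$ on $\mathcal P_{m^2+1}$. The two constraints attain their minimum value zero at $\lambda_n$ and $\phi_n$. Therefore
$$y_n=U_n[uu^T]\lambda_n,\qquad U_n[uu^T]=T[\phi_nuu^T]=\sum_k\omega_k'w_{kn}d_kd_k^T .$$
Thus $y_n=\sum_{k\in\Omega_n}(\omega_k'/\omega_k)x_{kn}d_k$, and linear independence gives $\omega'=\omega$. This proves (9). For $r=m=1$, (9) determines $T$ and $U_n$, and tightness determines $\alpha_n$ and $\beta_n$. ∎

Let $\mathcal H$ be the space of $M\times K$ matrices whose $k$-th column is orthogonal to $d_k$ for every $k$. Let $\Pi_{\mathcal H}$ be the orthogonal projector onto it. We will also impose
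$$\Pi_{\mathcal H}(\Lambda X^T)=0.\tag{10}$$
This is the multiplier equation of the local analysis in [8].

Under (C1)–(C3) and (10), *$p$ is singular at every atom.* Indeed, $p(d_k)=0$ by (C2). For $k\in\Omega_n$, the non-negative function $1+\phi_n-\langle\lambda_n,u\rangle^2$ vanishes at $d_k$. So the tangential gradient of $\phi_n$ there is $2t_{kn}(I-d_kd_k^T)\lambda_n$. Since $w_{kn}t_{kn}=q_kx_{kn}$, the tangential gradient of $p$ is $-4q_k(I-d_kd_k^T)\sum_nx_{kn}\lambda_n=0$.

### C. Construction of the Multipliers

This subsection serves both theorems. It produces vectors $\lambda_n=\lambda_n^0+\lambda_n^1$ satisfying (C1) and (10), with the $\lambda_n^0$ independent and the $\lambda_n^1$ small. The index $n$ is omitted for a generic sample.

#### 1) Regular samples

By (3), (5) and Chernoff's bound, a sample satisfies
$$|\Omega|\lesssim S,\qquad\|x\|_\infty\lesssim1,\qquad\|(D^TD-I)_{\Omega,\Omega}\|\lesssim\varepsilon$$
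outside an event of probability $N^{-10}$. Let $\chi$ be the indicator of these three bounds. It depends only on the magnitudes $|x|$. We assume $\chi_n=1$ for all $n$, and that each row of $X$ has $\lesssim N\theta$ non-zeros. Then, for every matrix $B$ with $K$ columns,
$$\sum_n\|B_{\Omega_n}^Tu\|^2\lesssim N\theta\|B\|^2,\qquad\mathbb E\|B_\Omega^Tu\|^2\le\theta\|B\|^2.\tag{11}$$

Let $P$ project onto the range of $D_\Omega$, and put $P^\perp=I-P$ and $F=(D_\Omega^+)^T$. When $\chi=1$,
$$\|(F-D_\Omega)^Tu\|\lesssim\varepsilon\|D_\Omega^Tu\|,\qquad P-D_\Omega D_\Omega^T=(F-D_\Omega)D_\Omega^T.\tag{12}$$
Also $\|Pu\|\lesssim\|D_\Omega^Tu\|$, and $\|D_\Omega^Td_j\|\lesssim\varepsilon$ for $j\notin\Omega$.

We sometimes insert or delete an event of probability $N^{-10}$ inside an expectation. By the Cauchy–Schwarz inequality, this changes the expectations in Sections IV-C and IV-D by $\lesssim N^{-2}$ once $B$, $\lambda^0$ and $w^0$ are normalized. It changes those in Section IV-E by at most $K^{O(1)}N^{-5}$. These *negligible* terms are absorbed by the stated bounds.

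#### 2) Decoupling the weights

The logarithmic derivative of $w\sqrt{1+w}$ with respect to $\log w$ lies in $[1,3/2]$. Hence
$$\rho^{2/3}\psi(z)\le\psi(\rho z)\le\rho\,\psi(z)\qquad(\rho\ge1).\tag{13}$$
Define the deterministic number $q$ by $\mathbb E\psi(q|g|)^2=a^2$. Define $w^0$ and $t^0$ like $w$ and $t$, with $q$ in place of $q_k$.

The Paley–Zygmund inequality gives $\mathbb E\min(g^2,1)\gtrsim1$. By (13), $\psi(q)\lesssim a$, and so $\psi(q|g|)\lesssim a\max(1,|g|)$. In particular, $w^0_{kn}\lesssim a$ and $|t^0_{kn}|\lesssim\sqrt{\bar a}$.

By (4), $|\sum_n(w^0_{kn})^2-\mu^2|\lesssim\mu^2/\sqrt{N\theta}$ for each $k$. So no row of $X$ is zero, and (13) gives $|w_{kn}-w^0_{kn}|\lesssim w^0_{kn}/\sqrt{N\theta}$. Hence
$$|t_{kn}-t_{kn}^0|\lesssim\sqrt{a/(N\theta)}.\tag{14}$$

#### 3) Solving (10) in expectation

Define the operators
$$\mathcal A(B)=\frac1{N\theta}\sum_n\chi_nP_n^\perp Bx_nx_n^T,\qquad\bar{\mathcal A}=\mathbb E\mathcal A.$$
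Both map $\mathcal H$ to itself. We use the norm $\|B\|_\diamond=\|B\|/\|D\|+\max_k\|B_{:,k}\|$, in which $\Pi_{\mathcal H}$ has norm at most $2$. For a fixed $B$, (4) gives $\|B_\Omega\|\lesssim\|B\|_\diamond$ outside an event of probability $N^{-10}$.

Let $R$ be a random $K\times K$ matrix with $R=R_\Omega$ and $\chi\|R\|\le\rho$. Then
$$\big\|\theta^{-1}\mathbb E[\chi(F-D_\Omega)R]\big\|_\diamond\lesssim\varepsilon\rho.\tag{15}$$
For the columns this follows from (12) and $\mathbb P(k\in\Omega)=\theta$. For the operator norm it follows from (12) and $\mathbb E\,\|D_\Omega^Tu\|\|v_\Omega\|\le\theta\|D\|$ for unit $v$.

The signs of $x$ are independent of $|x|$, and $D^TB$ has zero diagonal for $B\in\mathcal H$. Hence, up to a negligible term,
$$\bar{\mathcal A}(B)=B-\theta DD^TB-\theta^{-1}\mathbb E\big[\chi(F-D_\Omega)D_\Omega^TB\operatorname{diag}(x_k^2)\big].$$
By (15), $\|\bar{\mathcal A}(B)-B\|_\diamond\lesssim\varepsilon\|B\|_\diamond$. So we may define
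$$B^0=-\bar{\mathcal A}^{-1}\Pi_{\mathcal H}\big(\theta^{-1}\mathbb E[\chi Ft^0x^T]\big),\qquad\lambda^0=\chi(Ft^0+P^\perp B^0x).$$
By construction, $\Pi_{\mathcal H}\mathbb E[\lambda^0x^T]=0$. We have $\mathbb E[\chi Ft^0x^T]=\mathbb E[\chi F\operatorname{diag}(t^0_kx_k)]$, and $\Pi_{\mathcal H}$ annihilates $D$ times any diagonal matrix. So (15) gives $\|B^0\|_\diamond\lesssim\varepsilon\sqrt{\bar a}$.

Write $x_k=s_k|x_k|$ with independent uniform signs $s_k$. Then $\lambda^0=Vs$, where
$$V=\chi\big(F\operatorname{diag}|t^0|+P^\perp B^0\operatorname{diag}|x|\big)$$
does not depend on $s$. Put $\bar V=\chi D\operatorname{diag}|t^0|$. Then
$$\|V-\bar V\|\lesssim\varepsilon\sqrt{\bar a},\qquad\|V^Tu\|\lesssim\sqrt{\bar a}\,\|D_\Omega^Tu\|+\|(B^0_\Omega)^Tu\|.\tag{16}$$
For Theorem 3 this always holds, because there $\|B^0\|\lesssim\|B^0\|_\diamond$. For Theorem 4 it holds outside an event of probability $N^{-10}$ that depends only on $\Omega$. Hoeffding's inequality in $s$ now gives
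$$|\langle\lambda_n^0,d_j\rangle|\lesssim\varepsilon\sqrt{\bar a}\qquad\text{for all }n\text{ and }j\notin\Omega_n.\tag{17}$$

#### 4) Solving (10) exactly

Put $\lambda_n'=F_n(t_n-t_n^0)$ and
$$B^1=-\frac1{N\theta}\mathcal A^{-1}\Pi_{\mathcal H}\big((\Lambda^0+\Lambda')X^T\big),\qquad\lambda_n^1=\lambda_n'+P_n^\perp B^1x_n.$$
If $\mathcal A$ is invertible, then $\lambda_n=\lambda^0_n+\lambda^1_n$ satisfies (C1) and (10).

**Lemma 7.** *The operator $\mathcal A$ is invertible. For Theorem 4, $\|\lambda^1_n\|\le K^{O(1)}N^{-1/2}$. For Theorem 3,*
$$\|\lambda_n^1\|\lesssim\delta\sqrt a,\qquad\|\Lambda^0\|+\|\Lambda^1\|\lesssim\sqrt{aN\theta}.$$

*Proof.* For Theorem 4, the entries of $\mathcal A-\bar{\mathcal A}$ and of $(N\theta)^{-1}\Pi_{\mathcal H}(\Lambda^0X^T)$ are averages of independent centered variables bounded by $K^{O(1)}$. Hoeffding's inequality and (14) give the claims.

For Theorem 3 we have $\|D\|\lesssim1$ and $\theta\le\varepsilon^2\lesssim\theta$. Let $\bar w=\mathbb Ew^0_{kn}\le\theta a$. The vectors
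$$z_n=\chi_n\big(x_n,\ \lambda_n^0/\sqrt a,\ (w_n^0-\bar w\mathbf 1)/a\big)$$
satisfy $\|z_n\|^2\lesssim S$ and $\|\mathbb Ez_nz_n^T\|\lesssim\theta$, by (11) and (16). So (4) gives
$$\Big\|\sum_n\big(z_nz_n^T-\mathbb Ez_nz_n^T\big)\Big\|\lesssim N\theta\sqrt{K/N}.\tag{18}$$
In particular, $\|\Lambda^0\|^2\lesssim aN\theta$ and $\|XX^T/(N\theta)-I\|\lesssim\delta$.

We next show $\|\mathcal A(B)-B\|\lesssim\delta\|B\|$ on $\mathcal H$. Take $\|B\|=1$. It suffices to bound
$$\mathcal E(B)=\frac1{N\theta}\Pi_{\mathcal H}\sum_n\chi_nP_nBx_nx_n^T.$$
We do this in two ways. Both use that the $j$-th entry of $B^Td_j$ is zero.

First, in the Frobenius inner product, $\mathcal E$ is a sum of independent positive semidefinite operators of norm $\lesssim K/N$. Its mean satisfies
$$\langle B,\mathbb E\mathcal E(B)\rangle\lesssim\theta^{-1}\sum_j\mathbb E\big[1_{j\in\Omega}\langle B^Td_j,x\rangle^2\big]=\theta\|B^TD\|_F^2\lesssim\theta\|B\|_F^2.$$
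By (4) and $\|B\|_F\le\sqrt K$, we get $\|(\mathcal E-\mathbb E\mathcal E)(B)\|\lesssim\delta+K^{3/2}/N$. The bound on $\bar{\mathcal A}$ gives $\|\mathbb E\mathcal E(B)\|\lesssim\varepsilon$. Hence $\|\mathcal E(B)\|\lesssim\delta+K^{3/2}/N$.

Second, apply (4) to the vectors $1_{j\in\Omega_n}\chi_nx_n$ with the $j$-th entry deleted. This gives $\sum_n1_{j\in\Omega_n}\langle B^Td_j,x_n\rangle^2\lesssim N\theta^2+S$, uniformly in $B$ and $j$. By (12),
$$\langle u,P_nBx_n\rangle^2\lesssim S\sum_{j\in\Omega_n}c_j^2\langle B^Td_j,x_n\rangle^2+\theta S\|D_{\Omega_n}^Tu\|^2 .$$
The sum over $n$ is $\lesssim N\theta(\theta S+\delta^2)$. With $\|X\|^2\lesssim N\theta$, this gives $\|\mathcal E(B)\|\lesssim\delta+S/\sqrt K$.

The geometric mean of $K^{3/2}/N$ and $S/\sqrt K$ is $\sqrt{KS/N}\le\delta$. So one of the two bounds gives $\|\mathcal E(B)\|\lesssim\delta$, and $\|\mathcal A^{-1}(B)\|\le2\|B\|$.

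By (14), $\|t_n-t^0_n\|^2\lesssim aK/N$, so $\|\Lambda'\|^2\lesssim aS$ by (11) and (12). Together with (18), this gives $\|B^1\|\lesssim\sqrt{aK/N}$, and hence $\|\lambda_n^1\|\lesssim\delta\sqrt a$. Finally, $\|B^1X\|^2\lesssim aS$ and $\sum_n\langle u,P_nB^1x_n\rangle^2\lesssim a\delta^2N\theta$. These bound $\|\Lambda^1\|$. ∎

### D. Proof of Theorem 3

Here $r=m=1$ and $G=G_2$. The off-diagonal entries of $G$ are $\lesssim1/K$, and $\|G^{-1}\|\lesssim1$. From $G^{-1}=I-(G-I)G^{-1}$, the rows of $G^{-1}-I$ have norm $\lesssim K^{-1/2}$. This gives the first bound below, and $G^{-1}-I=-G^{-1}(G-I)$ then gives the second:
$$\|G^{-1}\|_{\infty\to\infty}\lesssim1,\qquad\max_{k,l}|(G^{-1}-I)_{kl}|\lesssim1/K.\tag{19}$$
The same holds for every principal submatrix of $G$.

Let $\Pi$ be the orthogonal projector, on symmetric matrices, onto $\mathcal D=\operatorname{span}\{d_kd_k^T\}$. Then $\Pi(uu^T)=\sum_k\xi_kd_kd_k^T$ and $\Delta=\|\Pi^\perp(uu^T)\|_F^2$.

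#### 1) The quadratic forms

We take $\phi_n=u^T\Phi_nu$, where
$$\Phi=\lambda\lambda^T-P+H,\qquad H=P^\perp D\operatorname{diag}(\zeta)D^TP^\perp,$$
and $\zeta$ is supported outside $\Omega$. Condition (C2) holds for $k\in\Omega$. For the other indices it is the linear system
$$G'\zeta=\big(\|Pd_j\|^2-\langle\lambda,d_j\rangle^2\big)_{j\notin\Omega},\qquad G'_{ij}=\langle d_i,P^\perp d_j\rangle^2 .$$

For $i,j\notin\Omega$ we have $|\langle d_i,Pd_j\rangle|\lesssim\theta$ and $\sum_j\langle d_i,Pd_j\rangle^2\lesssim\theta$. By the Cauchy–Schwarz inequality, $G'$ differs from the corresponding submatrix of $G$ by $\lesssim\varepsilon$ in the $\infty\to\infty$ norm. So $\|G'^{-1}\|_{\infty\to\infty}\lesssim1$. The entries of $G'-I$ are $\lesssim\theta$, and hence so are those of $G'^{-1}-I$.

By (17), the $j$-th entry of the right side is $\lesssim a\theta+\langle\lambda^1,d_j\rangle^2$ in absolute value. Also $\sum_j\langle\lambda^1,d_j\rangle^2\lesssim a\delta^2\le1$. Therefore
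$$|\zeta_j|\lesssim a\theta+\langle\lambda^1,d_j\rangle^2 .$$
Put $\tilde H=D\operatorname{diag}|\zeta|D^T$. By Lemma 7,
$$\|H_n\|\le\|\tilde H_n\|\lesssim a\delta^2,\qquad\pm H_n\preceq2\tilde H_n+2P_n,\qquad\Big\|\sum_n\tilde H_n\Big\|\lesssim aN\theta.\tag{20}$$
In particular, $I+\Phi-\lambda\lambda^T=P^\perp+H\succeq0$, which is (C3).

#### 2) The dual polynomial is close to $\mu^2\Delta$

We prove
$$\|p-\mu^2\Delta\|_{\rm gr}\lesssim\delta\mu^2.\tag{21}$$
Write $\Phi_n=W_n+O_n+E_n$, where
$$W=D\operatorname{diag}(w^0-\bar w\mathbf 1)D^T,\qquad O=\lambda\lambda^T-VV^T,$$
$$E=(VV^T-\bar V\bar V^T)-(P-D_\Omega D_\Omega^T)+H+\bar wDD^T.$$

*Removing $E$.* By (12), (16) and (20), $\|E_n\|\lesssim a\delta$. Moreover $\pm(\Phi+W+O)\preceq\Xi$, where
$$\Xi=2\lambda\lambda^T+VV^T+3P+2\tilde H+D\operatorname{diag}(w^0+\bar w\mathbf 1)D^T.$$
By (11), (16), (20) and Lemma 7, $\|\sum_n\Xi_n\|\lesssim aN\theta$. By (2), deleting the $E_n$ changes $\sum_n\phi_n^2$ by $\lesssim\delta\mu^2$ in Gram norm.

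*Removing $O$.* Let $O^0=\lambda^0(\lambda^0)^T-VV^T$, and let $A$ be symmetric with $\|A\|_F=1$. Averaging over the signs gives
$$\mathbb E_s\langle A,O^0\rangle^2=2\sum_{k\ne l}(V^TAV)_{kl}^2 .$$
By (11) and (16),
$$\mathbb E\|V^TAV-\bar V^TA\bar V\|_F^2\lesssim a\theta\,\mathbb E\big(\|AV\|_F^2+\|A\bar V\|_F^2\big)\lesssim a^2\theta^2 .$$
Two distinct indices both lie in $\Omega$ with probability $\theta^2$. So the off-diagonal part of $\bar V^TA\bar V$ contributes $\lesssim a^2\theta^2\|D^TAD\|_F^2\lesssim a^2\theta^2$. Since $\|O^0\|_F\lesssim aS$, (4) gives
$$\|O^0\|_{\rm st}^2\lesssim a^2(N\theta^2+S^2)\le\delta^2\mu^2.$$
By Lemma 7,
$$\sum_n\langle A,O_n-O_n^0\rangle^2\le\max_n\|\lambda_n^1\|^2\,\|A(\Lambda+\Lambda^0)\|_F^2\lesssim\delta^2\mu^2 .$$
Thus $\|O\|_{\rm st}\lesssim\delta\mu$.

By (18), the matrix $\Sigma=\sum_n(w^0_n-\bar w\mathbf 1)(w_n^0-\bar w\mathbf 1)^T$ satisfies $\|\Sigma-\mu^2I\|\lesssim\delta\mu^2$. Hence $\|W\|_{\rm st}\lesssim\mu$. By (1), deleting the $O_n$ costs another $\lesssim\delta\mu^2$.

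*The main term.* What remains is
$$\sum_n(u^TW_nu)^2-\mu^2(1-\Delta)=\sum_{k,l}(\Sigma-\mu^2G^{-1})_{kl}\,c_k^2c_l^2 .$$
By (19), each coefficient is $\lesssim\delta\mu^2$ in absolute value. The right side has a Gram matrix $(D\otimes D)\operatorname{diag}(\cdot)(D\otimes D)^T$ with these coefficients on the diagonal. This proves (21).

#### 3) Absorbing the error

Since $\Delta$ has zeros, smallness of $p-\mu^2\Delta$ does not by itself give (C4). The next lemma uses singularity as well.

**Lemma 8.** *If $f\in\mathcal P_2$ is singular at every atom, then $\pm f\preceq L^c\|f\|_{\rm gr}\,\Delta$ in $\mathcal P_2$.*

*Proof.* Write $f=\langle uu^T,\mathcal M(uu^T)\rangle$, with $\mathcal M$ self-adjoint on symmetric matrices. Put $B_k=\mathcal M(d_kd_k^T)$ and $b(\mathcal M)^2=\sum_k\|B_k\|_F^2$. Singularity means $B_kd_k=0$. Define
$$\tilde B_k=2B_k-\Pi B_k,\qquad C_j=\sum_k(G^{-1})_{jk}\tilde B_k .$$
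Then
$$f=\langle uu^T,\Pi^\perp\mathcal M\Pi^\perp(uu^T)\rangle+f',\qquad f'=\sum_k\xi_k\,u^T\tilde B_ku=\sum_jc_j^2\,u^TC_ju.$$
The form $f'$ is again singular at every atom. We represent it by
$$\mathcal M'(A)=\frac12\sum_j\big(d_jd_j^TAC_j+C_jAd_jd_j^T\big).$$
This is a compression of $\sum_jd_jd_j^T\otimes C_j$. By (19),
$$\|\mathcal M'\|\le\|D\|^2\max_j\|C_j\|\lesssim\min\{\|\mathcal M\|,\,b(\mathcal M)\}.\tag{22}$$

We claim that
$$b(\mathcal M')\lesssim K^{-1/2}b(\mathcal M).\tag{23}$$
From the definition of $\mathcal M'$,
$$b(\mathcal M')^2\le\|D\|^2\sum_{j,l}\langle d_j,d_l\rangle^2\|C_jd_l\|^2 .$$
The terms with $j\ne l$ sum to $\lesssim K^{-1}\sum_j\|C_jD\|_F^2\lesssim b(\mathcal M)^2/K$. For $j=l$, write
$$C_jd_j=-(\Pi B_j)d_j+\sum_k(G^{-1}-I)_{jk}\tilde B_kd_j .$$
The second term has squared norm $\lesssim K^{-1}\sum_k\|\tilde B_kd_j\|^2$. Summed over $j$, this is $\lesssim b(\mathcal M)^2/K$.

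For the first term, write $\Pi B_j=\sum_iv_id_id_i^T$, where $v=G^{-1}(d_i^TB_jd_i)_i$. Then $\|v\|\lesssim\|B_j\|_F$. Since $d_j^TB_jd_j=0$, (19) gives $|v_j|\lesssim K^{-1/2}\|B_j\|_F$. Hence
$$\|(\Pi B_j)d_j\|^2\le\|D\|^2\sum_iv_i^2\langle d_i,d_j\rangle^2\lesssim\|B_j\|_F^2/K.$$
This proves (23).

Start from $\mathcal M_0$ with $\|\mathcal M_0\|\le\|f\|_{\rm gr}$, and set $\mathcal M_{i+1}=\mathcal M_i'$. Since $b(\mathcal M_0)\le\sqrt K\|\mathcal M_0\|$, (23) gives $b(\mathcal M_1)\lesssim\|f\|_{\rm gr}$ and $b(\mathcal M_{i+1})\le b(\mathcal M_i)/2$. By (22), $\sum_i\|\mathcal M_i\|\lesssim\|f\|_{\rm gr}$. So $f$ is represented by $\Pi^\perp(\sum_i\mathcal M_i)\Pi^\perp$, while $\Delta$ is represented by $\Pi^\perp$. ∎

Lemma 8 applied to $p-\mu^2\Delta$, together with (21), gives (C4).

#### 4) Condition (R)

If $T$ is positive and $T[\Delta]=0$, its flattening has range in $\mathcal D$. We show that *every fully symmetric tensor of order four with range in $\mathcal D$ is a linear combination of the $d_k^{\otimes4}$.*

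Write the tensor as $\sum_{k,l}\Gamma_{kl}\,d_k\otimes d_k\otimes d_l\otimes d_l$. After subtracting a combination of the $d_k^{\otimes4}$, we may assume that $\Gamma$ has zero diagonal. Contract with $d_j$ in slots three and four, and then in slots two and four. By symmetry,
$$\sum_k(\Gamma G)_{kj}d_kd_k^T=\sum_{k\ne l}\Gamma_{kl}\langle d_k,d_j\rangle\langle d_l,d_j\rangle d_kd_l^T .$$
Sum the squared Frobenius norms over $j$. The left side gives at least $L^{-3}\|\Gamma\|_F^2$. The right side gives $\lesssim\|\Gamma\|_F^2/K$, because $\sum_j\langle d_k,d_j\rangle^2\langle d_l,d_j\rangle^2\lesssim1/K$ for $k\ne l$. So $\Gamma=0$.

Proposition 6 now applies. The remaining parts of Definition 1 are verified in Section IV-F.

### E. Proof of Theorem 4

Take $m_0=\lceil9\kappa/\gamma\rceil$, $m=2m_0^2$ and $r=(m+1)^2$. For $C\ge6$,
$$\varepsilon^{m_0}\le K^{-3},\qquad|\langle d_k,d_l\rangle|^{m_0}\le K^{-3}\quad(k\ne l).\tag{24}$$
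Thus $\|G_j-I\|\le K^{-2}$ for $j\ge m_0$, and $\|\xi_k\|_{\rm gr}\le2$. Here $\bar a=1$.

#### 1) The polynomials

For each sample, define
$$\pi=\|Pu\|^2,\qquad z=\langle\lambda,u\rangle^2-\pi,\qquad\sigma=1+\pi+\dots+\pi^{m-2},$$
$$\tilde\phi=z\pi^{m-1}+(1-\pi)(z\sigma)^m,\qquad\phi=\tilde\phi-(1-\pi)\sum_{j\notin\Omega}\zeta_j\xi_j,\qquad\zeta_j=\frac{\tilde\phi(d_j)}{1-\pi(d_j)}.$$
Then $\phi\in\mathcal P_{m^2}$, and (C2) holds.

As a polynomial in $\langle\lambda,u\rangle^2$ and $\pi$, $\tilde\phi$ has only monomials of total degree at least $m$. So (17) and Lemma 7 give $|\zeta_j|\lesssim\varepsilon^{2m}$. Since $(1-\pi)\sigma=1-\pi^{m-1}$,
$$1+\phi-\langle\lambda,u\rangle^2=\|P^\perp u\|^2\Big(1-z\sigma+(z\sigma)^m-\sum_{j\notin\Omega}\zeta_j\xi_j\Big).$$
As $m$ is even, $1-y+y^m$ is a positive constant plus a sum of squares. By (24), the Gram norm of $\sum_j\zeta_j\xi_j$ is below this constant. Hence (C3) holds.

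#### 2) The dual polynomial is close to $\mu^2\Delta$

For $y\in\mathbb R^K$ put $\rho_\beta(y)=\sum_ky_k^{2\beta}$.

**Lemma 9.** *Let $s$ be a vector of independent uniform signs. Then $\mathbb E\langle s,y\rangle^{2i}$ is a linear combination of products $\rho_{\beta_1}\cdots\rho_{\beta_j}$ with $\beta_1+\dots+\beta_j=i$, with coefficients independent of $K$. Moreover, for every function $\zeta(s)$,*
$$\big\|\mathbb E[\zeta\langle s,y\rangle^{2i}]\big\|_{\rm gr}\le C_i(\mathbb E\zeta^2)^{1/2},$$
*where $C_i$ depends only on $i$.*

*Proof.* For odd positive integers $\alpha_1,\dots,\alpha_h$, let $e_\alpha=\sum\prod_{j=1}^hs_{k_j}y_{k_j}^{\alpha_j}$, summed over tuples of distinct indices. Put $e_\emptyset=1$.

Multiply $e_\alpha$ by $\langle s,y\rangle$. Either a new index appears, or one index loses its sign and acquires an even exponent. In the second case, letting that index run freely gives a power sum times a shorter $e_{\alpha'}$, minus collision terms that are again of the form $e_{\alpha''}$. By induction, $\langle s,y\rangle^{2i}$ is a combination of terms $\rho_{\beta_1}\cdots\rho_{\beta_j}e_\alpha$, with coefficients independent of $K$.

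Now $\mathbb Ee_\alpha=0$ for $\alpha\ne\emptyset$, and $\|\rho_\beta\|_{\rm gr}\le1$. By Bessel's inequality, $\mathbb E[\zeta e_\alpha]$ has a coefficient tensor of Frobenius norm at most $(h!\,\mathbb E\zeta^2)^{1/2}$. ∎

Define $\phi^0$, $\tilde\phi^0$ and $\zeta_j^0$ as above with $\lambda^0$ in place of $\lambda$, and set them to zero when $\chi=0$. The coefficients of $\phi^2$ are polynomials in $\lambda$ of bounded degree, with coefficients at most $K^{O(1)}$. By Lemma 7 and Hoeffding's inequality,
$$\Big\|\frac1N\sum_n\phi_n^2-\mathbb E(\phi^0)^2\Big\|_{\rm gr}\le K^{O(1)}N^{-1/2}\le\theta\varepsilon.\tag{25}$$
By (16) and Khintchine's inequality, $\mathbb E_s(\zeta_j^0)^2\lesssim\varepsilon^{4m}$. Lemma 9 with $y=V^Tu$ therefore gives
$$\|\mathbb E(\phi^0)^2-\mathbb E(\tilde\phi^0)^2\|_{\rm gr}\lesssim K\varepsilon^{2m}+K^2\varepsilon^{4m}\lesssim\theta\varepsilon.\tag{26}$$

We need one moment bound. Expand $\mathbb E(D_\Omega D_\Omega^T)^{\otimes i}$ over tuples of indices, and group the tuples by their pattern of equalities. All terms are positive semidefinite. So a pattern with blocks of sizes $\beta_1,\beta_2,\dots$ contributes a matrix of norm at most $\prod_j\theta\|G_{\beta_j}\|$. Each factor is $\lesssim\varepsilon^2$, and is at most $2\theta$ if $\beta_j\ge m_0$.

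For $i\ge m$, a pattern has either a block of size at least $m_0$ or more than $2m_0$ blocks. By (24), for $m\le i\le2m^2$,
$$\text{constant tuples contribute}\le2\theta,\qquad\text{all other tuples contribute}\lesssim\theta\varepsilon^2.\tag{27}$$
Put $\Gamma=D_\Omega D_\Omega^T+\varepsilon I$. For $2m\le i\le2m^2$, each term in the expansion of $\Gamma^{\otimes i}$ has at least $m$ factors of one of the two kinds. Hence $\|\mathbb E\Gamma^{\otimes i}\|\lesssim\theta+\varepsilon^m\lesssim\theta$.

By Lemma 9, when $\chi=1$, $\mathbb E_s(\tilde\phi^0)^2$ is a fixed linear combination of products
$$\rho_{\beta_1}(V^Tu)\cdots\rho_{\beta_j}(V^Tu)\,\pi^l,\qquad i=\beta_1+\dots+\beta_j+l\in[2m,2m^2].$$
Write $P=QQ^T$, where $Q$ is the polar factor of $D_\Omega$, so that $\|Q-D_\Omega\|\lesssim\varepsilon$. The product has the Gram matrix $WJW^T$, where $W=V^{\otimes(i-l)}\otimes Q^{\otimes l}$ and $J$ is a diagonal projector. Let $\bar W=\bar V^{\otimes(i-l)}\otimes D_\Omega^{\otimes l}$.

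After left multiplication by $\Gamma^{-1/2}$, the matrices $\bar V$ and $D_\Omega$ have norm $\lesssim1$, while $V-\bar V$ and $Q-D_\Omega$ have norm $\lesssim\sqrt\varepsilon$. Therefore
$$\pm(WJW^T-\bar WJ\bar W^T)\preceq L^c\sqrt\varepsilon\,\Gamma^{\otimes i}.$$
Replacing $W$ by $\bar W$ thus costs $\lesssim\theta\sqrt\varepsilon$ after taking expectations.

Now drop $\chi$, at negligible cost, and expand $\mathbb E\bar WJ\bar W^T$ over tuples. The moments of the non-zero entries of $t^0$ are $\lesssim1$. So by (27), the non-constant tuples contribute $\lesssim\theta\varepsilon^2$.

The coefficients in Lemma 9 do not depend on $K$. Hence the constant tuples reproduce the formula for a sample with a single atom, where $\pi=c_k^2$ and $z=wc_k^2$ with $w=\psi(q|g|)$. Their total is
$$\theta\sum_k\mathbb E\Big(wc_k^{2m}+w^mc_k^{2m}(1-c_k^2)\big(1+c_k^2+\dots+c_k^{2m-4}\big)^m\Big)^2 .$$
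We have $\mathbb Ew^2=a^2$, and the higher moments that occur are $\lesssim a^3$. Also $\|\sum_kc_k^{2i}\|_{\rm gr}\le\|G_i\|\le2$ for $i\ge2m$. So this total differs from $\theta a^2\sum_kc_k^{4m}$ by $\lesssim\theta a^3$ in Gram norm.

Finally, $\|1-\Delta-\sum_kc_k^{4m}\|_{\rm gr}\lesssim K^{-2}$ by (24). Combining these estimates with (25) and (26) gives
$$\|p-\mu^2\Delta\|_{\rm gr}\lesssim\mu^2\big(\sqrt\varepsilon/a^2+a\big)\le2\mu^2\varepsilon^{1/10}.\tag{28}$$

#### 3) Absorbing the error

In the next lemma, $C_*$ denotes constants that depend only on $i$ and $m$.

**Lemma 10.** *If $f\in\mathcal P_i$ is singular at every atom, then $\pm f\preceq C_*\|f\|_{\rm gr}\,\Delta$ in $\mathcal P_{i+4m}$.*

*Proof.* *One point.* Let $f$ be singular at a unit vector $d$, and write $u=cd+v$ with $v\perp d$. We claim that
$$\pm f\preceq C_*\|f\|_{\rm gr}(1-c^2).\tag{29}$$
Take a symmetric Gram matrix $\mathcal M$ of norm $\|f\|_{\rm gr}$, and put $\nu=u^{\otimes i}-c^id^{\otimes i}$. Then
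$$f=\langle\nu,\mathcal M\nu\rangle+\sum_{j=2}^ic^{2i-j}\langle B_j,v^{\otimes j}\rangle,\qquad\|B_j\|_F\le C_*\|\mathcal M\|.$$
The terms with $j=0,1$ are absent by singularity. The $j$-th term is a bilinear form in $c^{i-1}v$ and $c^{i-j+1}v^{\otimes(j-1)}$, of norm at most $\|B_j\|_F$. The squared norms of these two vectors are $\preceq\|\nu\|^2$, and
$$\|\nu\|^2=(c^2+\|v\|^2)^i-c^{2i}\preceq i(1-c^2).$$
This proves (29).

*Summing over the atoms.* We claim that
$$h:=\sum_k\xi_k^2(1-c_k^2)\preceq8\Delta\quad\text{in }\mathcal P_{2m+1}.\tag{30}$$
Write a symmetric tensor of order $2m+1$ as $A=\sum_kd_k^{\otimes2m}\otimes v_k+A'$, with $A'$ orthogonal to all sums of the first kind. Let $v_k^\perp$ be the component of $v_k$ orthogonal to $d_k$.

Contract $A$ with $d_l$ in its first $2m$ slots, and then in its last $2m$ slots. The two results are equal. The components of $v_k$ along $d_k$ cancel, leaving
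$$v_l^\perp=A'(\cdot,d_l,\dots,d_l)-\sum_{k\ne l}\langle d_k,d_l\rangle^{2m-1}\big(\langle d_k,d_l\rangle v_k^\perp-\langle v_k^\perp,d_l\rangle d_k\big).$$
By (24) and $\|G_{2m}\|\le2$, it follows that $\sum_l\|v_l^\perp\|^2\le8\|A'\|_F^2$. The difference of the two sides is a non-negative quadratic form in $A$, hence a sum of squares. Substituting $A=u^{\otimes(2m+1)}$, for which $v_k=\xi_ku$ and $\|A'\|_F^2=\Delta$, gives (30).

*Patching.* Put $e=\sum_{k\ne l}(G_{2m})_{kl}\xi_k\xi_l$. Then $\|e\|_{\rm gr}\le1$ and $1-e=\Delta+\sum_k\xi_k^2$. Therefore
$$f=\Delta\,(1+e)f+\sum_k\xi_k^2\,(1+e)f+e^2f .$$
The first term is bounded on both sides by $2\|f\|_{\rm gr}\Delta$. Applying (29) to $(1+e)f$ at each $d_k$ bounds the second by $C_*\|f\|_{\rm gr}h$.

For the third term, note that $\xi_l^2$ is singular at $d_k$ when $l\ne k$. The Cauchy–Schwarz inequality, (24) and (29) give
$$e^2\preceq K^{-4}\sum_{k\ne l}\xi_k^2\xi_l^2\preceq C_*h,$$
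and $\pm e^2f\preceq\|f\|_{\rm gr}e^2$. Now apply (30). ∎

Lemma 10 with $i=2m^2$, together with (28), gives (C4).

#### 4) Condition (R)

Let $T$ be positive with $T[\Delta]=0$, and let $f\in\mathcal P_{m^2+1}$. The form $f_0=f-\sum_kf(d_k)\xi_k$ vanishes at every atom, so $f_0^2$ is singular there. Since $2(m^2+1)+4m=2r$, Lemma 10 gives $T[f_0^2]=0$. By the Cauchy–Schwarz inequality, $T[f_0]=0$. Thus $T[f]=\sum_kT[\xi_k]f(d_k)$, which is (R). Proposition 6 applies.

### F. Reading Off the Dictionary

It remains to verify parts 2 and 3 of Definition 1 for both theorems. Every optimal solution satisfies (9).

*Atoms at level one.* The range of $T$ is $\mathcal D$. The fully symmetric tensors with range in $\mathcal D$ form the solution space of a linear system. By Section IV-D4, this space is spanned by the $d_k^{\otimes4}$. For a generic element $T'$ of it, the eigenvectors of $T'T^+$ with non-zero eigenvalue are the multiples of the $d_kd_k^T$. This is the FOOBI method [24].

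*Atoms in Theorem 4.* For a symmetric matrix $A$, put
$$T_A=T\big[(u^TAu)\,u^{\otimes2m}(u^{\otimes2m})^T\big].$$
The entries inside the bracket lie in $\mathcal P_{m^2+1}$, and the $d_k^{\otimes2m}$ are linearly independent. So for generic $A$, these vectors are the eigenvectors of $T_AT_I^+$ with non-zero eigenvalue, as in [25].

*Coefficients.* By (9), the range of $U_n[uu^T]$ is that of $D_{\Omega_n}$. It contains no other atom, because $\|P_nd_j\|<1$ for $j\notin\Omega_n$. This identifies $\Omega_n$, and then $x_n=D_{\Omega_n}^+y_n$.

*Minimizers of (7).* The true decomposition is optimal for (7) by Proposition 1. So any other minimizer also lifts to an optimal solution of (8), and each of its atoms $e$ satisfies $\Delta(e)=0$. Applying (R) to $\mathrm{ev}_e$ writes $e^{\otimes2m}(e^{\otimes2m})^T$ as a combination of the $d_k^{\otimes2m}(d_k^{\otimes2m})^T$. Comparing ranks gives $e=\pm d_k$ for some $k$. By (9), sample $n$ uses only atoms in $\Omega_n$. These are linearly independent, so the merged coefficients are $x_n$. This completes the proofs of Theorems 3 and 4. ∎

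## V. Conclusion

Regularized rank-one atomic decomposition has a semidefinite relaxation that recovers overcomplete dictionaries exactly and certifies their global optimality. Fourth moments suffice for $K=O(M)$ at almost linear sparsity, with a sample size that is optimal for the formulation up to logarithmic factors. A fixed higher level covers every polynomial overcompleteness.

The results concern noise-free data and the objective (7). They do not address the unregularized problem with $K$ fixed, or the ADMM solver of [4]. The programs are of polynomial but large size, the exponents were not optimized, and no numerical tests are reported. Stability under noise and a scalable solver remain open.
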